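\documentclass[a4paper,10pt,abstracton]{scrartcl}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}
\title{Tight Worst-case Bounds for Predicting Relevant Scenarios from Features of Bounded Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Goerigk and Kurtz select $k$ starting scenarios for robust combinatorial problems by applying a classifier to dimension-independent features. We determine the worst-case limits of this approach when each feature inspects at most $r$ scenarios besides the average scenario and is invariant under relabeling the variables. Costs are nonnegative, and training and computation are unrestricted. In their two-stage model, where edges are bought first and used later, the best approximation ratio is exactly $\lceil k/r\rceil$, and it is exactly $k$ for their own list of features. Our main result concerns feasible sets that are products of blocks with at most $w$ solutions each. For fixed $w\ge2$ and $r$ up to a small constant fraction of $k$, the best ratio is $1+\Theta(k/r^2)$ in the two-stage model and, if $r\ge w$, it is $(1+\Theta(k/r^2))^{w-1}$ in the one-stage model.
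\end{abstract}

\section{Introduction}
A list of observed cost vectors is the most direct description of uncertainty, but it makes robust combinatorial problems hard \cite{KY}. Such problems are commonly solved through a master problem which contains only some of the scenarios and is enlarged step by step \cite{ZZ}. As the master problem soon becomes expensive, much depends on the scenarios it starts with.

Goerigk and Kurtz \cite{GK} formalized this choice as the \emph{Relevant Scenario Recognition Problem} (RSRP), which asks for $k$ scenarios with the largest master value. They proved NP-hardness and proposed to learn the selection. So that a classifier trained on small instances can be used on large ones, they describe scenarios by dimension-independent features, such as averages, distances, deterministic optimal values, and the cost of one scenario's optimal solution in another scenario. Lin et al.\ \cite{Lin} replace the handcrafted features by learned encodings of single scenarios. Approximation guarantees are available for reduction methods which optimize over the full data \cite{GKh,FGK}, but we know of no analysis of what can be achieved from features.

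In this work we ask how far better classifiers and richer features can take this approach. We measure features by their \emph{order} $r$, the number of scenarios they inspect jointly. Apart from tie-breaking, the features in \cite{GK} have order two. Two earlier results are closest to this question. Downie, Gharesifard and Smith \cite{DGS} showed that maximizing a monotone submodular function over $k$-sets loses a factor $k/r$ if only its values on sets of size at most $r$ are known. Linial and Nisan \cite{LN} showed that the $r$-wise intersection sizes of $k$ sets determine the size of their union up to a factor $\Theta(k/r^2)$ for $r\le\sqrt k$, and up to an exponentially decreasing error for larger $r$; see also \cite{KLS}. Neither result answers our question. Features reveal much more than master values, and a master value is the optimum of an integer min-max problem with arbitrary nonnegative costs, which need not be submodular \cite{Lin}.

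\textit{We obtain three results}, all for nonnegative costs and, in the two-stage case, for the model used in the experiments of \cite{GK}. First, no classifier on the features of \cite{GK} has a better two-stage ratio than $k$, which one of these features already attains (Theorem~\ref{thm:features}). Second, all features of order $r<k$ together give exactly $\lceil k/r\rceil$ in the two-stage case and no finite ratio in the one-stage case (Theorem~\ref{thm:general}). Third, and mainly, we treat feasible sets which split into blocks with at most $w$ solutions each. For fixed $w\ge2$ and $r$ up to a small constant fraction of $k$, the best ratios are
\[
1+\Theta(k/r^2)\quad\text{(two-stage)},\qquad
\bigl(1+\Theta(k/r^2)\bigr)^{w-1}\quad\text{(one-stage, $r\ge w$)}
\]
(Theorem~\ref{thm:main}). On these problems, order $\Theta(\sqrt{k/\varepsilon})$ is therefore necessary and sufficient for ratio $1+\varepsilon$, for all $1/k\le\varepsilon\le1$. In contrast to unions of sets, the error decreases only quadratically beyond $r=\sqrt k$. All lower bounds are unconditional, allow randomization, and use shortest path instances. The upper bounds concern the available information, and we make no claim on running time.

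\section{Preliminaries}

\subsection{Robust and Two-stage Robust Optimization}
An instance consists of a nonempty set $Y\subseteq\{0,1\}^n$, first-stage costs $c\in\R^n_+$ and scenarios $d^1,\dots,d^m\in\R^n_+$ with $m\ge k$. Their average is $\bar d$, and $[m]=\{1,\dots,m\}$. In the two-stage model of \cite[Section~5]{GK}, the master value of $I\subseteq[m]$ is
\begin{equation}\tag{2RO}
V(I)=\min_{x\in\{0,1\}^n}\Bigl(c^\top x+\max_{i\in I}\ \min_{y\in Y,\ y\le x}(d^i)^\top y\Bigr).
\end{equation}
In the one-stage model we put $c=0$ and
\begin{equation}\tag{RO}
V(I)=\min_{y\in Y}\ \max_{i\in I}\ (d^i)^\top y .
\end{equation}
In both cases $V(\emptyset)=0$ and $V$ is monotone. The optimal value of the RSRP is $\OPT_k=\max_{|I|\le k}V(I)$. Buying the union of two first-stage solutions shows that $V$ is subadditive in the two-stage model, so that there
\begin{equation}\label{eq:subadd}
\OPT_k\le\lceil k/k'\rceil\,\OPT_{k'}\qquad(1\le k'\le k).
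\end{equation}

An instance is \emph{$w$-separable} if the variables can be partitioned into blocks such that $Y=\prod_jY_j$ with $|Y_j|\le w$. An example is the shortest path problem on a series composition of networks with at most $w$ paths each. Note that the blocks remain coupled by the maximum over scenarios. We always use the finest product decomposition of $Y$. It is unique: a set of variables splits off if and only if $Y$ is closed under exchanging these entries between two solutions, and such sets are closed under complements and intersections.

\subsection{Features of Bounded Order}
Two instances with the same number of scenarios are \emph{$r$-equivalent} if for every $R\subseteq[m]$ with $|R|\le r$ there is a bijection between their variables which maps
\[
\bigl(Y,\ c,\ \bar d,\ (d^i)_{i\in R}\bigr)
\]
onto the corresponding data of the other instance. The bijection may depend on $R$. A \emph{selector} assigns to each instance a random set $A\subseteq[m]$ with $|A|\le k$. It has \emph{order $r$} if $A$ has the same distribution on $r$-equivalent instances.

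Such a selector may compute, for all sets $R$, any quantities of the displayed data that do not depend on the names of the variables. It may then combine them by any rule, trained on any data. In particular it may solve all master problems with $r$ scenarios. The heuristic of \cite{GK} is of this form with $r=2$ whenever the optimizers and rankings in the definitions of its features are unique.

The \emph{ratio} of a selector on a class of instances is the smallest $\rho$ with $\OPT_k\le\rho\,\E V(A)$ on the whole class. We write $\rho^{\rm 2RO}_w(k,r)$ and $\rho^{\rm RO}_w(k,r)$ for the infimum over selectors of order $r$ on $w$-separable instances, and use $w=\infty$ for all instances.

\section{Recognizing Relevant Scenarios in General Problems}
We begin with the specific features of \cite[Section~4.2]{GK}. Those of Categories 1 and 2 are functions of the multiset of entries of $d^i$ and of the inner products between scenarios. Those of Category 3 are functions of the following data:
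\begin{itemize}
\item the deterministic optimal values of the scenarios;
\item the products $d^\top y$, where $d$ is a scenario or $\bar d$, and $y$ is an optimal second-stage solution of the deterministic problem for a scenario or for $\bar d$;
\item the products $(d^i)^\top x^*$, where $x^*$ is a cheapest feasible first-stage solution;
\item the entries of $d^i$ at the $\alpha$ variables whose removal increases the optimal value for $\bar d$ most, where $\alpha$ is a fixed parameter.
\end{itemize}

\begin{theorem}\label{thm:features}
In the two-stage model, the best ratio of a selector which uses only the list of feature vectors of \cite{GK} is exactly $k$. The lower bound holds on shortest path instances in which all scenarios have the same feature vector, however ties are broken.
\end{theorem}
\begin{proof}
By \eqref{eq:subadd}, a scenario with largest deterministic optimal value gives ratio $k$. For the lower bound let $m>k\ge2$, $0<\eta<1$ and $L>m\alpha k$, and fix a $k$-set $H\subseteq[m]$. An edge is \emph{open to} $S$ if its second-stage cost is $0$ in the scenarios of $S$ and $L$ in all others. Connect source and sink by
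\begin{enumerate}
\item[(a)] an edge open to $\{h\}\cup([m]\setminus H)$ with first-stage cost $1$, for every $h\in H$;
\item[(b)] an edge open to $\{i\}$ with first-stage cost $1-\eta$, for every $i\in[m]$;
\item[(c)] edges with first-stage cost $k$: first edges open to pairs, until all pairs of scenarios share equally many open edges, and then edges open to singletons, until all scenarios have equally many open edges;
\item[(d)] a path of $\alpha$ edges, each with first-stage cost $0$ and cost $k$ in every scenario.
\end{enumerate}
By (c), all scenarios have the same multiset of entries, and all inner products of distinct scenarios agree. The unique optimal path for $d^i$ is its edge in (b). Every edge in (a)--(c) has average cost at least $L/m>\alpha k$, so (d) is the unique optimal path for $\bar d$. Its edges are thus the $\alpha$ most important variables, and they also form $x^*$. Hence all feature vectors coincide, and permuting the scenario indices does not change their list.

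Each edge in (a) and (b) is open to at most one scenario of $H$, so $V(H)\ge(1-\eta)k$. For $|A|\le k$ we have $V(A)\le k$, and $V(A)\le1$ if $A\cap H=\emptyset$. After a uniformly random permutation of the indices, $\E V(A)\le1+k^3/m$. Now let $m\to\infty$ and $\eta\to0$.
\end{proof}

For arbitrary features we need some notation. A \emph{family} $\mu$ on $[m_0]$ assigns a nonnegative rational weight to every $T\subseteq[m_0]$. We write $\mu\equiv\mu'$ if, for every $R$ with $0\le|R|\le r$, the supersets of $R$ have the same total weight in both families. By inclusion-exclusion, this holds if and only if for each such $R$ the traces $T\cap R$ have the same weights in both families. The next lemma makes the average scenario uninformative.

\begin{lemma}\label{lem:pad}
Add $q\ge m_0$ dummy indices to $[m_0]$. Obtain the padded family $\hat\mu$ by distributing the weight of each $T$ evenly over the sets $T\cup T'$, where $T'$ consists of $m_0-|T|$ dummies. Then all sets of $\hat\mu$ have size $m_0$, any $k$ dummies meet at most a fraction $km_0/q$ of the weight stemming from a given $T$, and $\mu\equiv\mu'$ implies $\hat\mu\equiv\hat\mu'$.
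\end{lemma}
\begin{proof}
Only the last claim needs an argument. The sets which contain $R\subseteq[m_0]$ and $s$ given dummies have weight $\sum_T\mu(T)\ind[R\subseteq T]\binom{m_0-|T|}{s}/\binom qs$. The factor of $\mu(T)$ is a polynomial of degree at most $|R|+s$ in the incidence vector of $T$. For $|R|+s\le r$, each of its monomials has the same sum under $\mu$ and $\mu'$.
\end{proof}

To build instances, we multiply the weights of the padded families by a common denominator $N$ and regard them as multisets. A \emph{$T$-edge} costs $L$ in the scenarios of $T$ and $0$ in the others. All $T$-edges have the same average cost $Lm_0/(m_0+q)$. In each construction below, equivalent families therefore yield $r$-equivalent instances: for a given $R$ we match edges, or blocks, with equal traces on $R$.

\begin{theorem}\label{thm:general}
For $1\le r<k$ we have $\rho^{\rm 2RO}_\infty(k,r)=\lceil k/r\rceil$ and $\rho^{\rm RO}_\infty(k,r)=\infty$.
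\end{theorem}
\begin{proof}
The best set of $r$ scenarios gives the upper bound by \eqref{eq:subadd}. For the lower bounds, split $[m_0]$ into $M$ groups $G_1,\dots,G_M$ of size $k$. For $h\in[M]$ start with the sets $J\cup([m_0]\setminus G_h)$, where $J\subseteq G_h$ and $|J|=r$. For $s=r,r-1,\dots,0$, add copies of $s$-sets until every $s$-set lies in exactly $n_s$ members, where $n_s$ is large and independent of $h$. This is possible because adding an $s$-set does not affect any other set of size at least $s$. The $M$ resulting families are equivalent, and so are the families of complements. Pad the latter with $q>km_0$, and let each member $T$ be a $T$-edge from source to sink with $L=k$. In the two-stage case, every edge has first-stage cost $1$.

In instance $h$, every edge is free for at most $r$ scenarios of $G_h$. Thus $V(G_h)\ge\lceil k/r\rceil$ in the two-stage case and $V(G_h)=k$ in the one-stage case. If $|A|\le k$ and $A\cap G_h=\emptyset$, some edge is free for all of $A$, so $V(A)\le1$ and $V(A)=0$, respectively. Moreover, $V(A)\le k+1$ always holds. The distribution of $A$ does not depend on $h$, so $A$ meets a uniformly random $G_h$ with probability at most $k/M$. Let $M\to\infty$.
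\end{proof}

\section{Recognizing Relevant Scenarios in Separable Problems}
The last proof needs a single decision with a very large number of alternatives. Our main result shows that the answer changes when every block offers boundedly many.

\begin{theorem}\label{thm:main}
There is an absolute constant $\gamma>0$, and for every $w\ge2$ there are constants $\underline C_w,\overline C_w>0$, such that
\begin{align*}
1+\underline C_w\frac k{r^2}\ &\le\ \rho^{\rm 2RO}_w(k,r)\ \le\ 1+\overline C_w\frac k{r^2}&&\text{for }1\le r\le\gamma k,\\
\Bigl(1+\underline C_w\frac k{r^2}\Bigr)^{w-1}&\le\ \rho^{\rm RO}_w(k,r)\ \le\ \Bigl(1+\overline C_w\frac k{r^2}\Bigr)^{w-1}&&\text{for }w\le r\le\gamma k.
\end{align*}
The upper bounds also hold for $r>\gamma k$. The lower bounds hold for shortest paths on series compositions of bundles of parallel edges.
\end{theorem}

\subsection{Hard Instances}
A \emph{safe edge of price $\tau$} has first-stage cost $\tau$ and no second-stage cost. In the one-stage model it costs $\tau$ in every scenario. A \emph{block $(T,\tau)$} consists of such an edge and a parallel $T$-edge without first-stage cost. For a series composition of these blocks, both models give
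\begin{equation}\label{eq:blocks}
V(A)=\min_{\mathcal B}\Bigl(\sum_{(T,\tau)\in\mathcal B}\tau+L\max_{i\in A}\bigl|\{(T,\tau)\notin\mathcal B:i\in T\}\bigr|\Bigr),
\end{equation}
where $\mathcal B$ is the set of \emph{secured} blocks, in which the safe edge is taken.

The first construction is for $r$ below $\sqrt k$. Its interpolation nodes are squares, as in \v Spalek's dual polynomial for the OR function \cite{Sp}.

\begin{lemma}\label{lem:small}
For all $k,r\ge1$ and $w\ge2$ we have $\rho^{\rm 2RO}_2(k,r)\ge k/(7r^2)$ and $\rho^{\rm RO}_w(k,r)\ge(k/(7r^2))^{w-1}$.
\end{lemma}
\begin{proof}
For $l\in[r]$ put $\theta_l=l^2/r^2$ and
\[
\beta_l=\frac1{\theta_l}\prod_{j\in[r]\setminus\{l\}}\frac{j^2}{j^2-l^2}
=\frac{r^2}{l^2}\cdot\frac{2(-1)^{l-1}(r!)^2}{(r-l)!\,(r+l)!}.
\]
Lagrange interpolation of $\theta^{s-1}$ at the point $0$, and the bound $|\beta_l|\le 2r^2/l^2$, give
\begin{equation}\label{eq:lagrange}
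\sum_l\beta_l\theta_l^s=\ind[s=1]\quad(1\le s\le r),\qquad 2\sum_l|\beta_l|\le\tfrac{2\pi^2}{3}r^2<6.6\,r^2 .
\end{equation}
Split $[m_0]$ into groups $G_1,\dots,G_M$ of size $k$. Let $\sigma\in\{-1,1\}^M$ be uniformly random, and let $S_\sigma$ be the union of the groups with sign $+1$. Let $B_{\sigma,l}$ be the distribution of a subset of $S_\sigma$ which contains each element independently with probability $\theta_l$. With $\delta_T$ the unit weight on $T$, define
\[
\mu_h=\sum_{i\in G_h}\delta_{\{i\}}+2\sum_{l=1}^r\E_\sigma\bigl[(|\beta_l|-\sigma_h\beta_l)B_{\sigma,l}\bigr].
\]
The weights are nonnegative and rational, and the second sum has total weight $2\sum_l|\beta_l|$ for every $h$. For $1\le|R|\le r$, by \eqref{eq:lagrange} the terms involving $h$ give the supersets of $R$ the weight
\[
\ind[|R|=1]\,\Bigl(\ind[R\subseteq G_h]-2\,\E_\sigma\bigl[\sigma_h\ind[R\subseteq S_\sigma]\bigr]\Bigr)=0 .
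\]
Hence all $\mu_h$ are equivalent. Pad them with $q=10k^2m_0$, and let $g_h(A)$ be the weight of the sets of $\hat\mu_h$ that meet $A$. Then $g_h(G_h)\ge k$, and $g_h\le k+7r^2$ everywhere. If $|A|\le k$ and $A\cap G_h=\emptyset$, then $g_h(A)\le6.6r^2+0.1\le6.7r^2$.

Instance $h$ has one block for every ordered tuple $(T_1,\dots,T_{w-1})$ of members of the multiset $N\hat\mu_h$. The block consists of a safe edge of price $1$ and a $T_a$-edge for each $a\in[w-1]$. In the two-stage case we take $w=2$. The instances are $r$-equivalent, since the counts of traces determine the counts of tuples of traces. Let $L$ exceed the number of blocks. Then it is optimal to use the safe edge exactly where $A$ meets all $T_a$, so $V(A)=(Ng_h(A))^{w-1}$. For uniformly random $h$ and large $M$ we obtain
\[
\E V(A)\le N^{w-1}\Bigl((6.7r^2)^{w-1}+\frac kM(k+7r^2)^{w-1}\Bigr)\le(7Nr^2)^{w-1},
\]
whereas $\OPT_k\ge(Nk)^{w-1}$ for every $h$.
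\end{proof}

For $r$ far above $\sqrt k$, master values that merely count unions are determined too accurately \cite{LN}. We therefore make the master problem evaluate a truncated count. We use Paturi's theorem \cite{Pa}, applied to the function on $k-1$ bits which accepts exactly the inputs of weight $t-1$. It yields a constant $\gamma_0\in(0,1]$ such that, for integers $1\le t\le k/2$, every real polynomial $p$ with $|p(j)-\ind[j=t]|\le1/3$ for all $j\in[k]$ has degree at least $\gamma_0\sqrt{kt}$. The passage from such a bound to indistinguishable distributions by duality is as in \cite{BIVW}. Put $\gamma=\gamma_0/2$.

\begin{lemma}\label{lem:large}
Let $1\le r\le\gamma k$ and $t=\lceil r^2/(\gamma_0^2k)\rceil$. Then $\rho^{\rm 2RO}_2(k,r)$ and $\rho^{\rm RO}_2(k,r)$ are at least $1+1/(96t)$.
\end{lemma}
\begin{proof}
\emph{Two families.} We have $k\ge2$, $t\le\lceil k/4\rceil\le k/2$ and $r\le\gamma_0\sqrt{kt}$. By Paturi's theorem and linear programming duality, there is a rational function $\psi:[k]\to\mathbb Q$ with $\sum_j|\psi(j)|=1$ and $\psi(t)\ge1/3$ which is orthogonal to all polynomials of degree less than $r$. Put $\Delta(\tau)=\sum_j\psi(j)\min\{j,\tau\}/j$. Then
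\[
2\Delta(t)-\Delta(t-1)-\Delta(t+1)=\psi(t)/t,\qquad\Delta(0)=0.
\]
After possibly replacing $\psi$ by $-\psi$, some integer $\tau\ge1$ thus satisfies $\Delta:=\Delta(\tau)\ge1/(12t)$.

Let $\psi^\pm$ be the positive and negative parts of $\psi$; each sums to $1/2$. On a ground set of size $k$, let $\nu^\pm$ spread the weight $\psi^\pm(j)/j$ evenly over the $j$-subsets. Each element then lies in sets of total weight $1/(2k)$. For $1\le s\le r$, the weights of the supersets of an $s$-set under $\nu^+$ and $\nu^-$ differ by $\binom ks^{-1}\sum_j\psi(j)\binom js/j$. This is zero, because $\binom js/j$ is a polynomial of degree $s-1$.

\emph{Two instances.} Take two groups $G_1,G_2$ of size $k$, so $m_0=2k$, and let $L=k$. Instance $h\in\{1,2\}$ has
\begin{enumerate}
\item[(i)] blocks $(T,\tau)$, weighted by $\nu^+$ on $G_h$ and by $\nu^-$ on the other group;
\item[(ii)] blocks $(\{i,i'\},1)$ of weight $1/k^2$ for all $i\in G_1$ and $i'\in G_2$;
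\item[(iii)] private blocks $(\{i\},1)$ of weight $1/(2k)$ for all $i\in[m_0]$.
\end{enumerate}
The two families in (i) are equivalent, and (ii) and (iii) do not depend on $h$. After padding each of the three families and scaling by $N$, the instances are $r$-equivalent.

\emph{Master values.} We claim that every $k$-set $A\subseteq[m_0]$ satisfies
\begin{equation}\label{eq:trunc}
V(A)=\sum_{\text{blocks }(T,\tau')}\min\{\tau',|T\cap A|\}.
\end{equation}
Replacing the maximum in \eqref{eq:blocks} by the average over $A$ proves ``$\ge$''. Conversely, secure those blocks of (i) and (ii) with $|T\cap A|\ge\tau'$. Let $\ell_i$ be the number of their unsecured blocks containing $i\in A$. All of these belong to (i), so $\ell_i\le P:=N/(2k)$. Secure $\ell_i$ of the $P$ private blocks of $i$. Now every $i\in A$ lies in exactly $P$ unsecured blocks. The total cost is the price of the secured blocks of (i) and (ii), plus $\sum_{i\in A}\ell_i$, plus $kP$. This is the right-hand side of \eqref{eq:trunc}.

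With $a=|A\cap G_h|$ and $b=k-a$, equation \eqref{eq:trunc} reads
\[
V(A)/N=\tfrac32-ab/k^2+f^+(a)+f^-(b),
\]
where $f^\pm(j)=\sum_T\nu^\pm(T)\min\{\tau,|T\cap J|\}$ for any $j$-subset $J$ of the ground set. These functions are monotone, $f^\pm(j)\le j/(2k)$, and $f^+(k)-f^-(k)=\Delta$. In particular, the maximum $V^*$ of $V$ over the $k$-subsets of $[m_0]$ is at most $2N$. If $b\ge k/2$, then $ab/k^2\ge f^+(a)$, and hence
\[
V(A)\le N\bigl(\tfrac32+f^-(k)\bigr)=V(G_h)-N\Delta\le V^*-N\Delta .
\]

\emph{The selector.} Given its output $A$, extend $A\cap[m_0]$ to a $k$-set $A'\subseteq[m_0]$ by a fixed rule. Securing all blocks met by dummies of $A$ costs at most $km_0/q$ times the total price of all blocks. For large $q$ this shows $V(A)\le V(A')+N\Delta/4$. For one of the two values of $h$, with probability at least $1/2$ at least half of $A'$ lies outside $G_h$. In this instance $\E V(A)\le V^*-N\Delta/4$, so the ratio is at least $1+\Delta/8$.
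\end{proof}

\subsection{A Matching Guarantee}
A \emph{table} is a nonnegative matrix with $k$ rows and between $1$ and $W$ columns. For a finite multiset $\cC$ of tables, choose one column from each table and call their sum the \emph{load}. Let $\val(\cC)$ be the smallest possible maximum entry of the load. Two multisets are \emph{$r$-similar} if their restrictions to any set of at most $r$ rows agree as multisets, up to permuting the columns within each table.

For a $w$-separable instance and $|I|=k$ we have $V(I)=\val(\cC)$, with one table per block and rows indexed by $I$. In the one-stage model the columns correspond to the elements of $Y_j$, and $W=w$. In the two-stage model they correspond to the nonempty sets $O\subseteq Y_j$, and $W=2^w$. The entry in row $i$ is then the first-stage cost of the union of $O$ plus the smallest cost of a member of $O$ in scenario $i$. Since the finest decomposition is unique, $r$-equivalent instances give $r$-similar multisets.

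Let $F(Z)$ denote the smallest column sum of a table $Z$. The following approximation, whose error is relative on all tables, is proved in the appendix.

\begin{lemma}\label{lem:local}
Let $t$ be an integer with $12W\le t\le k$. There is a function $\Phi$ on tables with $|\Phi-F|\le(14W/t)F$ which is a finite sum of functions, each of which depends on a fixed set of at most $16W\sqrt{kt}$ rows and is invariant under column permutations.
\end{lemma}

This lemma controls the linear relaxation. To control the integer problem, we show that the few tables which are expensive to round can be recovered exactly. We use a halving argument familiar from population recovery \cite{WY} and the rounding of basic solutions as in \cite{LST}.

\begin{theorem}\label{thm:value}
If $\cC$ and $\cC'$ are $r$-similar and $\varepsilon:=2^{14}W^3k/r^2\le1$, then $\val(\cC')\le(1+\varepsilon)\val(\cC)$.
\end{theorem}
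\begin{proof}
The claim is trivial for $r\ge k$. Otherwise let $t=\lfloor r^2/(256W^2k)\rfloor$. Then $64W\le t\le k$, $16W\sqrt{kt}\le r$ and $57W/t\le\varepsilon$. Put $v=\val(\cC)$, and call a table \emph{critical} if each of its columns has an entry larger than $v/k^2$. The entries of an optimal load sum to at most $kv$. Hence $\cC$ has at most $k^3$ critical tables, and none if $v=0$.

\emph{The critical tables agree up to column permutations.} For this step, replace each table in $\cC$ and $\cC'$ by all its column permutations, with multiplicity. Restrictions to at most $r$ rows then agree exactly. Suppose that a critical table $Z$ has different multiplicities in the two multisets. Choose a set $R$ of at most $W$ rows which contains an entry larger than $v/k^2$ of every column of $Z$. All tables that agree with $Z$ on $R$ are critical. So the first multiset has at most $k^3W!$ of them, and the second has equally many. Let $\mathcal S$ be the set of those whose multiplicities differ; then $1\le|\mathcal S|\le2k^3W!$.

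While $|\mathcal S|>1$, add to $R$ a row on which the tables in $\mathcal S$ are not all equal, and keep only the tables with a least frequent occurring value of this row. Each step at least halves $\mathcal S$. We end with a pattern on
\[
|R|\le W+\log_2(2k^3W!)\le7W^{3/2}\sqrt k\le r
\]
rows which is matched by exactly one table with different multiplicities. The restrictions to $R$ therefore differ, a contradiction. It follows that the multisets $\cC_0$ and $\cC_0'$ of noncritical tables are $r$-similar as well.

\emph{The remaining tables.} Write an optimal load of $\cC$ as $\ell^1+\ell^0$, where $\ell^0$ stems from $\cC_0$. For $\lambda\in\R^k_+$, let $\lambda C$ be the table $C$ with row $i$ multiplied by $\lambda_i$. The sums of $\Phi(\lambda C)$ over $\cC_0$ and over $\cC_0'$ are equal. With $\beta=1+56W/t$, Lemma~\ref{lem:local} gives
\[
\sum_{C\in\cC_0'}F(\lambda C)\le\frac{1+14W/t}{1-14W/t}\sum_{C\in\cC_0}F(\lambda C)\le\beta\,\lambda^\top\ell^0 .
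\]
The left-hand side is the minimum of $\lambda^\top\ell$ over the fractional loads $\ell$ of $\cC'_0$, in which every table contributes a convex combination of its columns. As $\lambda\ge0$ is arbitrary, separation yields a fractional load $\ell\le\beta\ell^0$. This linear system has one equation per table and $k$ further inequalities, so a basic solution is fractional on at most $k$ tables. In each of these choose a column with all entries at most $v/k^2$. On the critical tables, copy the optimal solution of $\cC$. Every entry of the resulting load is at most $(\beta+1/k)v\le(1+57W/t)v$.
\end{proof}

For small $r$ we will select fewer than $k$ scenarios. This needs a one-stage counterpart of \eqref{eq:subadd}, which is also proved in the appendix.

\begin{lemma}\label{lem:budget}
For $w$-separable one-stage instances and $w\le k'\le k$ we have $\OPT_k\le w^2(3wk/k')^{w-1}\OPT_{k'}$.
\end{lemma}

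\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $k/r^2\ge14$, then $k/(7r^2)\ge1+k/(14r^2)$, and Lemma~\ref{lem:small} gives the lower bounds. Otherwise $t\le15r^2/(\gamma_0^2k)$ in Lemma~\ref{lem:large}, so both ratios are at least $1+\gamma_0^2k/(1440r^2)$. As $k/r^2<14$, this is at least $(1+\underline C_wk/r^2)^{w-1}$ for small $\underline C_w>0$.

For the upper bounds, fix a representative of each $r$-equivalence class. The selector returns an optimal RSRP solution of the representative for a budget $k'\le k$. If $r\ge k$, the choice $k'=k$ is exact. Let $r<k$ and define $\varepsilon$ as in Theorem~\ref{thm:value}. If $\varepsilon\le1$, take $k'=k$. Applying Theorem~\ref{thm:value} in both directions gives the ratio $(1+\varepsilon)^2\le1+3\varepsilon$. If $\varepsilon>1$, take
\[
k'=\max\bigl\{r,\lfloor r^2/(2^{14}W^3)\rfloor\bigr\},\qquad\text{so that}\quad r^2/(2^{15}W^3)\le k'\le k.
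\]
The selected set has value $\OPT_{k'}$ if $k'=r$. Otherwise it has value at least $\OPT_{k'}/4$, by Theorem~\ref{thm:value} with $k'$ rows. Now \eqref{eq:subadd} and Lemma~\ref{lem:budget} give the ratios $O_w(k/r^2)$ and $O_w((k/r^2)^{w-1})$.
\end{proof}

\section{Conclusions}
The worst-case quality of a feature-based scenario predictor is limited by the number of scenarios its features inspect jointly. In the two-stage model, pairwise features lose a factor proportional to $k$ even with two alternatives per block, and no amount of training changes this. For separable problems with bounded blocks, order $\Theta(\sqrt k)$ is necessary and sufficient for a constant ratio. Without separability, the order must be proportional to $k$.

Our hard instances have large dimension, widely differing costs and exact symmetries, so they do not conflict with the good results on random instances in \cite{GK}. The bounds also do not cover methods which solve master problems with more than $r$ scenarios or repeatedly form new weighted averages of all scenarios. It would be interesting to know how many such rounds replace features of high order, and to determine the best dependence of the constants on $w$.

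\appendix
\section*{Appendix}

\paragraph*{Proof of Lemma~\ref{lem:local}}
We treat the $t$ largest entries of each column exactly and estimate the sum of the others. This split is taken from the quantum summation algorithm of van Apeldoorn, Gribling and Nieuwboer \cite{vAGN}; see \cite{NW} for the corresponding lower bound on approximate counting. Their estimate is accurate with high probability, at a cost that grows as the failure probability decreases. We need a bound on every input without logarithmic loss, and give a direct construction. The polynomial in Step~1 combines prescribed zeros with Chebyshev damping, as in \cite{KLS,Sh}.

It suffices to treat tables with exactly $W$ columns, since any row reveals the number of columns and the bounds only improve for fewer columns. Invariance is obtained at the end by averaging over column permutations, which leaves $F$ unchanged.

\emph{Step 1: A polynomial that detects the $t$ largest entries.} Let $b=\lceil\sqrt{8k/t}\rceil$, let $T_b$ be the Chebyshev polynomial of degree $b$, and put
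\[
\omega(u)=\frac{k\,\bigl(1-T_b(1-2u/k)\bigr)}{2b^2u},\qquad
p(u)=\omega(u)^{2t+2}\prod_{l=1}^t\Bigl(1-\frac ul\Bigr).
\]
Since $T_b(1)=1$, $T_b'(1)=b^2$ and $|T_b|\le1$ on $[-1,1]$, the function $\omega$ is a polynomial of degree $b-1$ with $\omega(0)=1$ and $0\le\omega(u)\le t/(8u)$ on $(0,k]$. Thus $p(0)=1$, $p(1)=\dots=p(t)=0$ and $\deg p\le t+4t\sqrt{8k/t}\le13\sqrt{kt}$. For integers $t<j\le k$,
\[
\binom{t+j-1}{t-1}|p(j)|\le\Bigl(\frac{2ej}t\Bigr)^t\Bigl(\frac{ej}t\Bigr)^t\Bigl(\frac t{8j}\Bigr)^{2t+2}\le4^{-t}\frac{t^2}{64j^2}.
\]
Summation gives
\begin{equation}\label{eq:tail}
\sum_{j=1}^k\binom{t+j-1}{t-1}|p(j)|\le2^{-t}.
\end{equation}
Rank the rows by decreasing entry in column $a$, breaking ties by index. For a $t$-set $J$ of rows, let $j_a(J)$ be the number of rows outside $J$ which are ranked before the last row of $J$. Only the set $J_a^*$ of the first $t$ rows has $j_a=0$, and at most $\binom{t+j-1}{t-1}$ sets have $j_a=j$. By \eqref{eq:tail},
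\begin{equation}\label{eq:wrong}
\sum_{J\ne J_a^*}|p(j_a(J))|\le2^{-t}.
\end{equation}

\emph{Step 2: Smoothing.} Let $D=\lceil\sqrt{kt}\rceil$. The Fej\'er--Korovkin kernel \cite{Ko} is an even trigonometric polynomial $\kappa$ of degree at most $D$ which is the density of a random variable $\xi\in[-\pi,\pi]$ with $\E\cos\xi=\cos(\pi/(D+2))$. From $\xi^2\le\frac{\pi^2}2(1-\cos\xi)$ we get $\E\xi^2\le25/D^2$. For $u=\sin^2(\varphi/2)$ with $\varphi\in[0,\pi]$, put $\hat u=\sin^2((\varphi+\xi)/2)$. Then $|\sqrt{\hat u}-\sqrt u|\le|\xi|/2$, and hence
\begin{equation}\label{eq:smooth}
\E|\hat u-u|\le\frac{5\sqrt u}D+\frac{25}{4D^2}.
\end{equation}
For continuous $f$ we have
\[
\E f(\hat u)=\int_{-\pi}^{\pi}f(\sin^2(\zeta/2))\,\frac{\kappa(\zeta-\varphi)+\kappa(\zeta+\varphi)}2\,d\zeta .
\]
The fraction is a linear combination of $\cos(l\varphi)$ for $0\le l\le D$, and so a polynomial of degree at most $D$ in $u$. With independent copies of $\xi$, the expectation $\E f(\hat u_1,\dots,\hat u_W)$ is therefore a polynomial of degree at most $D$ in each $u_a$.

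\emph{Step 3: Definition of $\Phi$.} For a tuple $\mathbf J=(J_1,\dots,J_W)$ of $t$-sets of rows put
\[
\tau_a=\min_{i\in J_a}Z_{ia},\qquad B_a=\sum_{i\in J_a}Z_{ia},\qquad S_a=\sum_{i\notin J_a}\min\{Z_{ia},\tau_a\},\qquad Q_a=B_a+S_a .
\]
Then $Q_a$ is at most the sum of column $a$, with equality if $J_a=J_a^*$. Let $u_a=S_a/(k\tau_a)\in[0,1]$ and $\hat Q_a=B_a+k\tau_a\hat u_a$; if $\tau_a=0$, let $\hat Q_a=B_a=Q_a$. Since $S_a\le Q_a$ and $\tau_a\le Q_a/t$, inequality \eqref{eq:smooth} yields
\begin{equation}\label{eq:rel}
\E|\hat Q_a-Q_a|\le5\sqrt{\tau_aS_a/t}+\frac{25\tau_a}{4t}\le\frac{12}t\,Q_a .
\end{equation}
Define
\[
G_{\mathbf J}=\E\min_a\hat Q_a,\qquad \Phi(Z)=\sum_{\mathbf J}G_{\mathbf J}\prod_{a=1}^Wp(j_a(J_a)).
\]
The summand for $\mathbf J$ is a polynomial of degree at most $D$ in each $S_a$ and at most $\deg p$ in each $j_a(J_a)$, whose coefficients depend only on the rows in $\bigcup_aJ_a$. Both $S_a$ and $j_a(J_a)$ are sums of terms which depend on these rows and one further row. After expanding, every term depends on at most $W(t+D+\deg p)\le16W\sqrt{kt}$ rows.

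\emph{Step 4: The error.} By \eqref{eq:rel}, every $\mathbf J$ satisfies $0\le G_{\mathbf J}\le\min_a\E\hat Q_a\le(1+12/t)F\le2F$. This settles the case $F=0$. If $F>0$, then for $\mathbf J^*=(J_1^*,\dots,J_W^*)$ we have
\[
\min_a\hat Q_a\ge F\min_a\frac{\hat Q_a}{Q_a}\ge F\Bigl(1-\sum_a\frac{|\hat Q_a-Q_a|}{Q_a}\Bigr).
\]
Hence $|G_{\mathbf J^*}-F|\le(12W/t)F$, and $G_{\mathbf J^*}$ has coefficient $1$ in $\Phi$. By \eqref{eq:wrong}, the absolute values of all other coefficients sum to at most $(1+2^{-t})^W-1\le2W2^{-t}\le W/t$. Altogether $|\Phi-F|\le(14W/t)F$. \qed

\paragraph*{Proof of Lemma~\ref{lem:budget}}
Let $I$ be an optimal $k$-set and $\cC$ its multiset of tables, with columns repeated so that each table has exactly $w$. In a fractional solution, every table has a column of weight at least $1/w$. Choosing these columns shows that the linear relaxation has value at least $V(I)/w$. By duality there is a probability vector $\lambda$ on $I$ with $\sum_{C\in\cC}F(\lambda C)\ge V(I)/w$.

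Partition $I$ into $g=\lceil k/\lfloor k'/w\rfloor\rceil\le3wk/k'$ parts $P_1,\dots,P_g$ of size at most $k'/w$. For $\pi\in[g]^w$ let $I_\pi=\bigcup_aP_{\pi_a}$, so that $|I_\pi|\le k'$. Let $\lambda^\pi$ agree with $\lambda$ on $I_\pi$ and vanish elsewhere. The minimum of nonnegative numbers is subadditive in each argument, so
\[
F(\lambda C)\le\sum_{\pi\in[g]^w}\min_a\sum_{i\in P_{\pi_a}}\lambda_iC_{ia}\le\sum_{\pi\in[g]^w}F(\lambda^\pi C).
\]
An optimal solution for $I_\pi$ shows that $\sum_CF(\lambda^\pi C)\le V(I_\pi)\sum_{i\in I_\pi}\lambda_i$. Each $i\in I$ lies in at most $wg^{w-1}$ of the sets $I_\pi$. Therefore $V(I)/w\le wg^{w-1}\OPT_{k'}$. \qed

\end{document}
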